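\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Convergence of the SHQP strategy]{A sharp Boyle--Dykstra theorem for the supporting halfspace--quadratic programming strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dykstra's algorithm projects a point onto a nonempty intersection of $m$ closed convex sets in a Hilbert space, and needs no constraint qualification. Pang proposed to speed it up by solving, between cycles, quadratic programs over the supporting halfspaces of some of the sets (the SHQP strategy), and left open whether convergence survives. We settle this for a bounded number of quadratic programs per cycle. Convergence holds for all problems and all choices of the participating sets if and only if $m\leq3$ or the dimension is at most two. For two halfspaces and two quadratic cones in $\R^{3}$, a periodic choice makes the iterates converge linearly to a wrong point, although a dual minimizer exists. If polyhedra may replace the halfspaces, the condition $m\leq3$ becomes $m\leq2$. For any $m$, we prove convergence for sets in $\R^{n}$ given by finitely many convex analytic inequalities, and we show that one scalar rescaling per cycle restores convergence for arbitrary closed convex sets with a common point.
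\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_{1},\dots,C_{m}$ be closed convex subsets of a real Hilbert space $X$ with a common point, and let $d\in X$. This paper is about the best approximation problem
\begin{eqnarray}
(BAP) & \min & \tfrac{1}{2}\|x-d\|^{2}\label{eq:BAP}\\
 & \mbox{s.t.} & x\in C:=C_{1}\cap\cdots\cap C_{m},\nonumber
\end{eqnarray}
whose solution is the projection $P_{C}(d)$. We first review what is known about Dykstra's algorithm for \eqref{eq:BAP} and about the use of supporting halfspaces in it.

\subsection{Dykstra's algorithm and alternating minimization}

Dykstra's algorithm \cite{Dyk83} visits the sets cyclically and stores one correction vector for each. Boyle and Dykstra \cite{BD86} proved that it converges to $P_{C}(d)$ with no assumption beyond $C\neq\emptyset$. The corrections are the iterates of alternating minimization on a dual problem \cite{Han88,GM89}. Other orders of projection are treated in \cite{HD97}, rates for special classes of sets in \cite{DH94,WP23}, and a quantitative form of the Boyle--Dykstra proof in \cite{Pin23}.

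One would expect that inserting further steps which decrease the dual objective can do no harm. This is the principle of spacer steps \cite{Ber99}. Its usual proof concerns cluster points, however, and the corrections may have none. In finite dimensions the principle remains valid when the relative interiors of the sets meet, because every stationary sequence of the dual problem is then minimizing; see \cite[Proposition 3.3]{WP23}. Without a constraint qualification, the proofs in \cite{BD86,GM89} rest on the fact that the corrections have norm $O(\sqrt{k})$ after $k$ cycles, and extra steps can destroy this bound.

\subsection{The SHQP strategy}

Projecting a point outside $C_{i}$ onto $C_{i}$ produces a halfspace containing $C_{i}$. The supporting halfspace and quadratic programming (SHQP) strategy \cite{Pan15} projects onto an intersection of such halfspaces. Pang \cite{Pan16} combined it with Dykstra's algorithm in two ways. The first adds an auxiliary set with its own correction, and he proved that it always converges.

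The second \cite[Algorithm 4.8]{Pan16}, which he regarded as the more natural one, is the subject of this paper. After a cycle, one chooses an index set $J\subset\{1,\dots,m\}$, replaces each $C_{i}$ with $i\in J$ by its supporting halfspace $H_{i}$, and minimizes the dual objective jointly over the corrections indexed by $J$. The freedom to choose $J$ keeps the quadratic program small, and the step may be repeated with other index sets. Pang also allows $H_{i}$ to be a polyhedron. We call these the \emph{halfspace version} and the \emph{polyhedral version}.

The $O(1/k)$ analysis in \cite{Pan16} covers this method when a dual minimizer exists and the corrections stay bounded. Whether the Boyle--Dykstra theorem extends to it is left open in \cite[Subsection 4.3]{Pan16}. Later work treats polyhedral problems \cite{Pan17a}, or assumes the $O(\sqrt{k})$ bound when several corrections are updated together \cite[Assumption 2.9(c)]{Pan17b}.

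\subsection{Contributions of this paper}

Our main result answers the question. The method is stated precisely as Algorithm \ref{alg:main}.

\begin{thm}
\label{thm:main}(Convergence of the SHQP strategy) Fix a Hilbert space $X$ and integers $m,T\geq1$. Consider the assertion that, for every problem \eqref{eq:BAP} with $m$ sets in $X$, every run with at most $T$ SHQP steps per cycle converges in norm to $P_{C}(d)$.
\begin{enumerate}
\item For the halfspace version, it is true if and only if $m\leq3$ or $\dim X\leq2$.
\item For the polyhedral version, it is true if and only if $m\leq2$ or $\dim X\leq2$.
\end{enumerate}
\end{thm}

The counterexample for (1), in Section \ref{sec:fail}, consists of two halfspaces and two quadratic cones in $\R^{3}$. The corrections start at zero, the index sets have period three, and each quadratic program has a unique solution. For an open set of points $d$, the iterates converge linearly to a point of $C$ other than $P_{C}(d)$. A dual minimizer exists, so the boundedness assumption in the analysis of this method in \cite{Pan16} cannot be removed.

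The positive result for three sets, in Section \ref{sec:three}, uses no bound on the growth of the corrections. We show that three corrections can escape the Boyle--Dykstra argument only by aligning with a single line, and that approaching this line would cost an infinite decrease of the dual objective.

Section \ref{sec:any} has two results for any number of sets, and both allow arbitrary extra steps that do not increase the dual objective. The first gives convergence in $\R^{n}$ for locally nonconical sets, which include all planar sets and all sets defined by finitely many convex analytic inequalities. The second holds for all sets in any Hilbert space. If each cycle is preceded by an SHQP step with $J=\{1,\dots,m\}$, or merely by a common rescaling of the corrections, then the method converges. The dual rate is then $O(1/k)$ whenever a dual minimizer exists, with no assumption on the iterates.

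\subsection{Notation}

The support function of a set $D$ is $\delta^{*}(a,D)=\sup_{x\in D}\langle a,x\rangle$. A polyhedron is a finite intersection of closed halfspaces. For $y=(y_{1},\dots,y_{m})\in X^{m}$ we put
\[
x(y)=d-\sum_{i=1}^{m}y_{i}\qquad\mbox{and}\qquad M(y)=\sum_{i=1}^{m}\|y_{i}\|,
\]
and we write $x$ for $x(y)$ when $y$ is understood. Lastly, $t_{+}=\max\{t,0\}$.

\section{Preliminaries: Dykstra's algorithm with SHQP steps}

The dual objective of \eqref{eq:BAP} is
\[
h(y)=\tfrac{1}{2}\|x(y)\|^{2}+\sum_{i=1}^{m}\delta^{*}(y_{i},C_{i}).
\]
Put $v=h-\inf h$. We use two known facts (see \cite{GM89} and \cite[Proposition 2.2]{Pan16}):
\begin{equation}
\inf h=\tfrac{1}{2}\|d\|^{2}-\tfrac{1}{2}\|d-P_{C}(d)\|^{2},\qquad v(y)\geq\tfrac{1}{2}\|x(y)-P_{C}(d)\|^{2}.\label{eq:known}
\end{equation}

\begin{algorithm}
\label{alg:main}(Dykstra's algorithm with SHQP steps \cite{Pan16}) Fix an integer $T$ and a starting vector $y\in X^{m}$.

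01$\quad$For $k=1,2,\dots$

02$\qquad$For $i=1,\dots,m$

03$\qquad\quad$$x_{i}^{(k)}:=P_{C_{i}}(x(y)+y_{i})$

04$\qquad\quad$$y_{i}\leftarrow x(y)+y_{i}-x_{i}^{(k)}$

05$\qquad$End for

06$\qquad$$y^{(k)}:=y$ and $x^{(k)}:=x(y)=x_{m}^{(k)}$

07$\qquad$Perform lines 8 and 9 at most $T$ times:

08$\qquad\quad$Choose $J\subset\{1,\dots,m\}$.

09$\qquad\quad$Replace $(y_{i})_{i\in J}$ by a minimizer of $\frac{1}{2}\|x(y)\|^{2}+\sum_{i\in J}\delta^{*}(y_{i},H_{i})$.

10$\quad$End for
\end{algorithm}

Lines 3--4 are a \emph{projection step}, lines 2--5 a \emph{cycle}, and lines 8--9 an \emph{SHQP step}. A \emph{state} is the value of $y$ after a step of either kind. In the halfspace version,
\[
H_{i}=\{z:\langle y_{i}^{(k)},z-x_{i}^{(k)}\rangle\leq0\},
\]
which is $X$ if $y_{i}^{(k)}=0$. The SHQP steps then keep $y_{i}$ on the ray $\R_{+}y_{i}^{(k)}$. In the polyhedral version, each step may use any polyhedra $H_{i}\supset C_{i}$ such that $\delta^{*}(y_{i},H_{i})=\delta^{*}(y_{i},C_{i})$ for the current $y_{i}$. This includes the halfspace version.

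Line 9 is the dual of projecting $x+\sum_{i\in J}y_{i}$ onto the nonempty polyhedron $\cap_{i\in J}H_{i}$, so it has a solution. A vector $y^{+}$ that agrees with $y$ outside $J$ is a solution exactly when, for each $i\in J$, the point $x^{+}=x(y^{+})$ lies in $H_{i}$ and $y_{i}^{+}$ is normal to $H_{i}$ there.

Our arguments are organized around the complementarity gap
\[
G(y)=\sum_{i=1}^{m}\big[\delta^{*}(y_{i},C_{i})-\langle y_{i},x(y)\rangle\big].
\]
Since $y_{i}^{(k)}$ is normal to $C_{i}$ at $x_{i}^{(k)}$, the value $h(y^{(k)})$ is finite and
\begin{equation}
G(y^{(k)})=\sum_{i=1}^{m}\langle y_{i}^{(k)},x_{i}^{(k)}-x^{(k)}\rangle.\label{eq:Gcycle}
\end{equation}

\begin{lem}
\label{lem:basic}(Basic inequalities) In either version, the following hold.
\begin{enumerate}
\item Every step from $y$ to $y^{+}$ satisfies $h(y)\geq h(y^{+})+\frac{1}{2}\|x^{+}-x\|^{2}$.
\item An SHQP step with $J=\{1,\dots,m\}$ gives $G(y^{+})\leq0$.
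\item For all $y,u\in X^{m}$, we have $h(y)\leq h(u)+G(y)+M(u)\max_{i}\dist(x(y),C_{i})$.
\end{enumerate}
\end{lem}

\begin{proof}
For a projection step, put $J=\{i\}$ and $H_{i}=C_{i}$. For each $i\in J$, the optimality conditions give $\delta^{*}(y_{i},C_{i})=\delta^{*}(y_{i},H_{i})\geq\langle y_{i},x^{+}\rangle$ and $\delta^{*}(y_{i}^{+},C_{i})\leq\langle y_{i}^{+},x^{+}\rangle$. The second inequality proves (2). Together they show that $h$ decreases by at least
\[
\tfrac{1}{2}\|x\|^{2}-\tfrac{1}{2}\|x^{+}\|^{2}+\langle x^{+}-x,x^{+}\rangle=\tfrac{1}{2}\|x^{+}-x\|^{2}.
\]
For (3), add the inequalities $\delta^{*}(u_{i},C_{i})\geq\langle u_{i},x\rangle-\|u_{i}\|\dist(x,C_{i})$ to
$\frac{1}{2}\|x(u)\|^{2}\geq\frac{1}{2}\|x\|^{2}+\langle x,\sum_{i}(y_{i}-u_{i})\rangle$.
\end{proof}

For $k\geq2$, let $\ell_{k}$ be the sum of $\|x^{+}-x\|$ over the steps that lead from $y^{(k-1)}$ to $y^{(k)}$, and put
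\[
\Delta_{k}=\ell_{k}+h(y^{(k-1)})-h(y^{(k)})+1/k.
\]

\begin{lem}
\label{lem:persist}(Persistence of the gap) In any run of Algorithm \ref{alg:main}, $\sum_{k}\Delta_{k}^{2}<\infty$. If $v(y^{(k)})\not\to0$, then there is a $c>0$ such that $G\geq c$ at all but finitely many states, and only finitely many SHQP steps have $J=\{1,\dots,m\}$.
\end{lem}

\begin{proof}
Lemma \ref{lem:basic}(1) gives $\ell_{k}^{2}\leq2(m+T)[h(y^{(k-1)})-h(y^{(k)})]$, which proves the first claim. In particular, $\dist(x,C_{i})\to0$ along the sequence of all states. By Lemma \ref{lem:basic}(3), $\lim v\leq v(u)+\liminf G$ along this sequence, for every $u$. Hence $\liminf G\geq\lim v$. The last claim follows from Lemma \ref{lem:basic}(2).
\end{proof}

\section{\label{sec:fail}Failure of convergence in three dimensions}

Let $e=(0,0,1)$. We call $\langle x,e\rangle$ the \emph{height} of $x\in\R^{3}$ and $x_{\perp}=x-\langle x,e\rangle e$ its \emph{horizontal part}. In both of our examples $C=\R_{+}e$, and the horizontal parts of the iterates tend to zero. What fails is the height: a downward component is handed from one supporting halfspace to the next and never disappears.

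\subsection{Quadratic cones}

Let $\tau,\nu$ be horizontal orthonormal vectors, $0<\kappa\leq1$ and $\gamma\in\{0,1\}$. Define
\begin{equation}
Q=\{u\tau+s\nu+we:s\leq0,\ w\geq\gamma u,\ \kappa u^{2}\leq-s(w-\gamma u)\}.\label{eq:cone}
\end{equation}
This is the image of the second-order cone under an invertible linear map. For $|r|<1/2$, put
\begin{align*}
\varphi(r) & =\frac{\kappa r^{2}}{1-\gamma r}, & \omega(r) & =r\varphi'(r)-\varphi(r)=\frac{\kappa r^{2}}{(1-\gamma r)^{2}},\\
b(r) & =r\tau-\varphi(r)\nu+e, & N(r) & =\nu+\varphi'(r)\tau-\omega(r)e.
\end{align*}
In the region $|u|<w/2$, the cone is given by $s+w\varphi(u/w)\leq0$. Its boundary points there are the points $wb(r)$, with normal cone $\R_{+}N(r)$. The \emph{load} of a correction $AN(r)$ is $A\omega(r)$, the negative of its height.

In this section $r\neq0$ is smaller in modulus than a suitable absolute constant, $O(r)$ means $O(|r|)$, and implied constants never depend on $\kappa$ or on the iteration number.

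\begin{lem}
\label{lem:cone}(Projections onto $Q$) Let $z$ have height $w\in[1,4]$, with $\|z_{\perp}\|\leq5|r|$.
\begin{enumerate}
\item Suppose $AN(r)$ has load $c\in[\frac{1}{4},4]$. Then $z+AN(r)$ has projection $w^{+}b(r^{+})$ and residual $A^{+}N(r^{+})$, where
\[
r^{+}=r(1+O(r^{2}))\qquad\mbox{and}\qquad A^{+}\omega(r^{+})=c+O(r^{2}).
\]
\item Suppose $\langle z,\nu\rangle>0$. Then $z$ has projection $w^{+}b(r^{+})$ and residual $A^{+}N(r^{+})$, where $0<A^{+}=O(r)$ and $r^{+}=\langle z,\tau\rangle/w+O(\kappa r^{2})$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The point $wb(r)+AN(r)$ has projection $wb(r)$, and both $P_{Q}$ and $I-P_{Q}$ are nonexpansive. So the projection is $wb(r)+O(r)$ and the residual is $AN(r)+O(r)\neq0$. They therefore have the stated form, with $r^{+}=O(r)$. The $\nu$ and $\tau$ components of the residual give $A^{+}-A=O(r)$ and $A^{+}\varphi'(r^{+})-A\varphi'(r)=O(r)$. Thus $\varphi'(r^{+})-\varphi'(r)=O(r/A)=O(\kappa r^{3})$. Since $\varphi''\geq\kappa/2$, we get $r^{+}-r=O(r^{3})$. The estimate of the load follows.

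(2) Here $z\notin Q$. Comparing $z$ with $we\in Q$ gives the stated form, with $0<A^{+}=O(r)$ and $r^{+}=O(r)$. Now use $\langle z,\tau\rangle=w^{+}r^{+}+A^{+}\varphi'(r^{+})$ and $w=w^{+}-A^{+}\omega(r^{+})$.
\end{proof}

The next lemma describes the SHQP steps. The normals $N$ and $N'$ in it may belong to different frames $(\tau,\nu)$ and $(\tau',\nu')$.

\begin{lem}
\label{lem:exchange}(Exchange of halfspaces) Let $N=N(r)$ and $N'=N(r')$ with $0\neq r'=O(r)$. Let $p$ be horizontal, with $1\leq\|p\|\leq2$ and $|\langle p,\tau'\rangle|\geq\|p\|/3$. Consider an SHQP step whose constraints are the three halfspaces through the origin with outer normals $N,N',p$, and with current multipliers $A,A',A''\geq0$. Suppose that $x$ has height in $[1,4]$, that $\|x_{\perp}\|\leq5|r|$ and $A'=O(r)$, and that
\begin{equation}
AN=aN'+a'p-\zeta e,\qquad\mbox{where }a,a'\geq1\mbox{ and }0<\zeta=O(r).\label{eq:exchange}
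\end{equation}
Then the step has a unique solution. The multiplier of $N$ becomes zero, the load along $N'$ becomes $A\omega(r)-\zeta+O(r^{3})$, and $\|x_{\perp}^{+}\|\leq20\,\omega(r')$.
\end{lem}

\begin{proof}
The line orthogonal to $N'$ and $p$ is spanned by $e+f$, where $f$ is horizontal, $\langle p,f\rangle=0$ and $\langle N'_{\perp},f\rangle=\omega(r')$. Since $N'_{\perp}=\nu'+O(r)$, we have $\|f\|\leq4\omega(r')$. Let $x^{+}$ be the projection of $x-\zeta e$ onto this line. Then $x^{+}=x+O(r)$, so its height lies in $(0,5]$, and
\[
x-\zeta e=x^{+}+\xi N'+\xi'p\qquad\mbox{with }\xi,\xi'=O(r).
\]
By \eqref{eq:exchange}, the point being projected in the SHQP step is
\[
x+AN+A'N'+A''p=x^{+}+(a+A'+\xi)N'+(a'+A''+\xi')p.
\]
Both coefficients are positive, and $A\langle N,x^{+}\rangle=-\zeta\langle e,x^{+}\rangle<0$. So the optimality conditions hold. The multipliers are unique because $\zeta\neq0$ makes $N,N',p$ linearly independent. Finally, the heights in \eqref{eq:exchange} give $a\omega(r')=A\omega(r)-\zeta$.
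\end{proof}

We also record the effect of a projection step for a halfspace $\{z:\langle p,z\rangle\leq0\}$, when $p$ is horizontal and the correction lies in $\R_{+}p$. The step preserves the height of $x$ and does not increase $\|x_{\perp}\|$. If $\langle p,x\rangle>0$, it projects $x$ onto the boundary plane and leaves a nonzero correction.

\subsection{Four sets in the halfspace version}

Let $\alpha=\arcsin(1/3)$ and $\beta=\pi/6$. Let $\tau_{1},\tau_{2},\tau_{3},\tau_{4}$ be the horizontal unit vectors with polar angles $0$, $\alpha$, $\alpha+\beta$, $\beta$. Obtain $\nu_{i}$ by rotating $\tau_{i}$ through $\pi/2$ for $i=1,4$, and through $-\pi/2$ for $i=2,3$. For $i\in\{1,3\}$, with indices modulo 4, we have
\begin{equation}
\begin{aligned}
\langle\tau_{i},\nu_{i+1}\rangle & =\sin\alpha, & \langle\tau_{i},\tau_{i+1}\rangle & =\cos\alpha,\\
\langle\tau_{i+1},\nu_{i+2}\rangle & =\sin\beta,\qquad & \langle\tau_{i+1},\tau_{i+2}\rangle & =\cos\beta.
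\end{aligned}\label{eq:angles}
\end{equation}
Put $q=\cos\alpha\cos\beta=\sqrt{2/3}$ and $\chi=3\sin(\alpha+\beta)>0$. Taking inner products with $\tau_{3},\tau_{4}$ and with $\tau_{1},\tau_{2}$ respectively, one checks that
\begin{equation}
\nu_{1}=\tfrac{3}{2}\nu_{3}+\chi\nu_{4}\qquad\mbox{and}\qquad\nu_{3}=\tfrac{3}{2}\nu_{1}+\chi\nu_{2}.\label{eq:normals}
\end{equation}
The angles were chosen so that $\frac{3}{2}q^{2}=1$.

For $i=1,3$, let $C_{i}$ be the cone \eqref{eq:cone} with frame $(\tau_{i},\nu_{i})$ and $\gamma=1$, and write $b_{i}$ and $N_{i}$ for its boundary points and normals. For $i=2,4$, let $C_{i}=\{z:\langle\nu_{i},z\rangle\leq0\}$.

\begin{thm}
\label{thm:four}(Convergence to a wrong point) Run the halfspace version on these four sets from $y=0$. After cycle $k$, perform one SHQP step with $J=\{1,3,4\}$ if $k\equiv1$, none if $k\equiv2$, and one with $J=\{1,2,3\}$ if $k\equiv0\pmod3$. If $\kappa>0$ is small enough, there is a nonempty open set of points $d$ for which:
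\begin{enumerate}
\item $h$ has a minimizer, and each SHQP step has a unique solution;
\item $x^{(k)}=P_{C}(d)+c_{\infty}e+O((2/3)^{k/3})$ for some $c_{\infty}\geq1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Adding the identities \eqref{eq:normals} gives $\frac{1}{2}(\nu_{1}+\nu_{3})+\chi(\nu_{2}+\nu_{4})=0$, so the $\nu_{i}$ positively span the horizontal plane. As $\langle\nu_{i},\cdot\rangle\leq0$ on $C_{i}$, it follows that $C=\R_{+}e$. If $d$ has positive height, write $d_{\perp}=\sum t_{i}\nu_{i}$ with $t_{i}\geq0$. Then $(t_{i}\nu_{i})_{i}$ minimizes $h$, by \eqref{eq:known}.

\emph{The starting point.} Consider $2b_{1}(\kappa/2)+AN_{1}(\kappa/2)$, where $A$ is chosen to give load 1. This point has height 1. By continuity of $P_{C_{1}}$, every nearby $d$ has the form $w_{0}b_{1}(r_{0})+A_{0}N_{1}(r_{0})$, where $0<r_{0}<\kappa$, and where the load and the height of $d$ both lie in $[0.9,1.1]$. Fix such a $d$. The first projection depends only on $x+y_{1}=d$, so we may regard the run as starting from $y=(A_{0}N_{1}(r_{0}),0,0,0)$.

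For $i\in\{1,3\}$, say that a state is \emph{of type $i$ with parameter $r$} if $0<r\leq\kappa$, the correction $y_{i}$ is a multiple of $N_{i}(r)$ with load in $[\frac{1}{2},2]$, the other cone has correction zero, and $\|x_{\perp}\|\leq5r$. The initial state is of type 1. The height of $x$ is always that of $d$ minus those of $y_{1}$ and $y_{3}$, and so it stays in $[1,4]$ in the steps below.

\emph{A cycle $k\equiv1$, starting from type 1.} By Lemma \ref{lem:cone}(1), the projection onto $C_{1}$ gives $x=wb_{1}(r_{1})$ and $y_{1}=AN_{1}(r_{1})$, with $r_{1}=r(1+O(r^{2}))$. Since $r\leq\kappa$, we have $x_{\perp}=wr\tau_{1}+O(\kappa r^{2})$. By \eqref{eq:angles}, this point violates $C_{2}$, and the next step gives
\[
x_{\perp}=wr\cos\alpha\,\tau_{2}+O(\kappa r^{2}).
\]
Now $\langle x,\nu_{3}\rangle>0$. By Lemma \ref{lem:cone}(2), the projection onto $C_{3}$ gives $y_{3}=A'N_{3}(r')$, where
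\begin{equation}
0<A'=O(r)\qquad\mbox{and}\qquad r'=qr(1+O(\kappa r)).\label{eq:rprime}
\end{equation}
The new point violates $C_{4}$, again by \eqref{eq:angles}. So the cycle ends with $y_{4}\neq0$, $H_{4}=C_{4}$ and $\|x_{\perp}\|\leq5r$.

The horizontal parts of $N_{1}(r_{1})$ and $N_{3}(r')$ are $\nu_{1}+O(\kappa r)$ and $\nu_{3}+O(\kappa r)$. Thus \eqref{eq:normals} gives
\[
N_{1}(r_{1})=\lambda N_{3}(r')+\lambda'\nu_{4}-[\omega(r_{1})-\lambda\omega(r')]e,
\]
with $\lambda=\frac{3}{2}+O(\kappa r)$ and $\lambda'=\chi+O(\kappa r)$. Because $\frac{3}{2}q^{2}=1$,
\begin{equation}
\frac{\lambda\omega(r')}{\omega(r_{1})}=\frac{(1-r)^{2}}{(1-qr)^{2}}\,(1+O(\kappa r))=1-2(1-q)r+O(\kappa r).\label{eq:ratio}
\end{equation}
For small $\kappa$ this is less than 1, so \eqref{eq:exchange} holds with $p=\nu_{4}$. By Lemma \ref{lem:exchange}, the SHQP step sets $y_{1}=0$ and makes $y_{3}$ a multiple of $N_{3}(r')$. The load has changed by $O(r)$, and $\|x_{\perp}\|\leq20\,\omega(r')$. Provided the load is still in $[\frac{1}{2},2]$, this is a state of type 3.

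\emph{The next two cycles.} Rename the new parameter $r$. As $x$ is within $20\,\omega(r)$ of $C$, the projection onto $C_{1}$ gives $y_{1}=O(\kappa r^{2})$. After the projection onto $C_{2}$ we still have $x_{\perp}=O(\kappa r^{2})$.

The next four projections are onto $C_{3},C_{4},C_{1},C_{2}$. By the symmetry of \eqref{eq:angles}, they repeat the computation above with all indices shifted by two. The only difference is that the old correction $y_{1}=O(\kappa r^{2})$ is added before projecting onto $C_{1}$, and the error terms absorb it. Hence $y_{1}=A'N_{1}(r')$ with \eqref{eq:rprime}, and $H_{2}=C_{2}$. The second cycle ends with projections onto $C_{3}$ and $C_{4}$. By Lemma \ref{lem:cone}(1), the correction $y_{3}$ then has parameter $r(1+O(r^{2}))$, its load has changed by $O(r^{2})$, and $\|x_{\perp}\|\leq5r$.

The second identity in \eqref{eq:normals} now leads to \eqref{eq:ratio} as before, and Lemma \ref{lem:exchange} applies to $J=\{1,2,3\}$. With the same proviso on the load, we return to type 1 with parameter $r'$, and the load has changed by $O(r)$.

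\emph{Summing the changes.} By \eqref{eq:rprime}, the parameters decrease geometrically from $r_{0}<\kappa$. The total change of the load is therefore $O(\kappa)$. For small $\kappa$ the load never leaves $[\frac{1}{2},2]$, which completes the induction. There are two exchanges in every three cycles, so the parameter in cycle $k$ is $O(q^{2k/3})=O((2/3)^{k/3})$. Up to errors of this order, $x_{\perp}^{(k)}$ is zero and the load equals its limit $c_{\infty}$. This proves (2).
\end{proof}

\begin{rem}
(Behavior of the example) The steps of $x$ and its distances to the sets tend to zero geometrically, so a stopping test based on them does not detect the failure. The corrections grow geometrically, and $G$ stays bounded away from zero. The example is stable under perturbations of $d$. We do not claim stability under perturbations of the sets.
\end{rem}

\subsection{Three sets in the polyhedral version}

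If one of the sets may contribute a second halfspace, then a single cone suffices.

\begin{prop}
\label{prop:poly}(Failure with polyhedra) There are a quadratic cone $C_{1}$ and halfspaces $C_{2},C_{3}$ in $\R^{3}$, a point $d$, and a run of the polyhedral version from $y=0$ that converges to a point other than $P_{C}(d)$. The run has one SHQP step per cycle, $J$ alternates between $\{1,2\}$ and $\{1,3\}$, and $H_{1}$ is the intersection of two supporting halfspaces of $C_{1}$.
\end{prop}

\begin{proof}
Let $C_{1}$ be \eqref{eq:cone} with $\kappa=1$ and $\gamma=0$. Let $C_{2}=H_{2}$ and $C_{3}=H_{3}$ be the halfspaces through the origin with outer normals $\tau-\nu$ and $-\tau-\nu$. Then $C=\R_{+}e$. Take $d=2b(r_{0})+r_{0}^{-2}N(r_{0})$ with $r_{0}>0$ small, so that $P_{C}(d)=e$ and the initial load is 1.

Suppose a cycle ends with $\|x_{\perp}\|\leq5|r|$ and $y_{1}=c\widehat{N}(t)$, where $c\in[\frac{1}{2},2]$, $t=1/r$ and
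\[
\widehat{N}(t)=t^{2}N(1/t)=t^{2}\nu+2t\tau-e.
\]
Let $t>0$; the other case is the mirror image, with $C_{2}$ and $C_{3}$ exchanged. Put $t'=t+2+1/t$, take $J=\{1,2\}$, and let $H_{1}$ be defined by the normals $\widehat{N}(t)$ and $\widehat{N}(-t')$. We have
\[
\widehat{N}(t)=\theta\widehat{N}(-t')+2(t+\theta t')(\tau-\nu)-(1-\theta)e,\qquad\theta=\frac{t(t+2)}{t'(t'-2)},
\]
and $0<1-\theta=O(r^{2})$. By Lemma \ref{lem:exchange}, the SHQP step replaces $t$ by $-t'$ and changes the load by $O(r^{2})$. By Lemma \ref{lem:cone}(1), the next cycle changes $t$ by $O(r)$ and the load by $O(r^{2})$, and it restores the assumed bound on $x_{\perp}$.

So $t$ alternates in sign, and $|t|$ grows by at least 1 per cycle. The total change of the load is $O(\sum_{k\geq0}(r_{0}^{-1}+k)^{-2})=O(r_{0})$. This completes the induction, and $x^{(k)}\to(2+O(r_{0}))e$.
\end{proof}

\section{\label{sec:three}Convergence for at most three sets}

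Two sets can be handled by the argument of Boyle and Dykstra. In this section and the appendix, $K$ denotes a positive constant that may depend on the run and may change from line to line.

\begin{prop}
\label{prop:two}(Two sets) If $m\leq2$, then every run of the polyhedral version of Algorithm \ref{alg:main} satisfies $v(y^{(k)})\to0$.
\end{prop}

\begin{proof}
Suppose not. By Lemma \ref{lem:persist}, each step eventually changes at most one correction, and so moves it by $\|x^{+}-x\|$. Hence $M(y^{(k)})\leq K+\sum_{l\leq k}\Delta_{l}\leq K\sqrt{k}$. By \eqref{eq:Gcycle}, $c\leq K\sqrt{k}\,\Delta_{k}$ for large $k$, which contradicts $\sum\Delta_{k}^{2}<\infty$.
\end{proof}

With three sets, a step on two nearly opposite halfspaces can change the corrections by much more than it changes $x$. Convergence holds nevertheless.

\begin{thm}
\label{thm:three}(Boyle--Dykstra theorem for three sets) Let $X$ be any Hilbert space and $m\leq3$. Every run of the halfspace version of Algorithm \ref{alg:main}, from any starting vector, satisfies $v(y^{(k)})\to0$ and $x^{(k)}\to P_{C}(d)$.
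\end{thm}

We set up the proof and isolate its main estimate. By Proposition \ref{prop:two} and \eqref{eq:known}, it suffices to derive a contradiction from $m=3$ and $v(y^{(k)})\not\to0$. Translating the whole problem leaves the corrections, $v$ and $G$ unchanged, so we assume $0\in C$. All support functions of the sets are then nonnegative. By Lemma \ref{lem:persist} and the monotonicity of $h$, we may discard finitely many cycles and find $c>0$ and $B\geq1$ such that $|J|\leq2$ in every step, and every state satisfies
\begin{equation}
G(y)\geq c,\qquad\|y_{1}+y_{2}+y_{3}\|\leq B,\qquad0\leq\delta^{*}(y_{i},C_{i})\leq B.\label{eq:standing}
\end{equation}

Let $\epsilon=\min\{1/36,c/24\}$. Since $\Delta_{k}\to0$ and $\sum\Delta_{k}=\infty$, there are integers $k_{1}<k_{2}<\cdots$ with
\[
\epsilon\leq\sum_{k_{j}<k\leq k_{j+1}}\Delta_{k}\leq2\epsilon.
\]
The part of the run from $y^{(k_{j})}$ to $y^{(k_{j+1})}$ is the $j$th \emph{epoch}. Let $k(j)$ minimize $\Delta_{k}$ over $k_{j}<k\leq k_{j+1}$, and let $\eta_{j}$ be the minimum. The sum of $\Delta_{k}^{2}$ over this range is at least $\epsilon\eta_{j}$, so
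\begin{equation}
\sum_{j}\eta_{j}<\infty.\label{eq:eta}
\end{equation}
Note that $\|x_{i}^{(k)}-x_{i'}^{(k)}\|\leq\eta_{j}$ for $k=k(j)$ and all $i,i'$.

A \emph{line} means a one-dimensional subspace. The lines form a complete metric space under $\rho(L,L')=\|P_{L}-P_{L'}\|$, the sine of the angle between them. We measure the alignment of $y\neq0$ with $L$ by
\[
\phi_{L}(y)=\frac{1}{M(y)}\sum_{i=1}^{3}\dist(y_{i},L).
\]
This is a weighted average of the numbers $\rho(\R y_{i},L)$, so
\begin{equation}
|\phi_{L}(y)-\phi_{L'}(y)|\leq\rho(L,L')\leq\phi_{L}(y)+\phi_{L'}(y).\label{eq:metric}
\end{equation}

The following lemma says that if the corrections can turn by an angle of order $1/\mu_{j}$ in an epoch, then a part of them of size $O(\mu_{j})$ already carries a fixed amount of the gap. It is proved in Appendix \ref{sec:appendix}.

\begin{lem}
\label{lem:epoch}(Estimates for one epoch) For all large $j$, writing $k=k(j)$, there are a number $\mu_{j}>0$ and vectors $u_{i}=s_{i}y_{i}^{(k)}$ with $s_{i}\in[0,1]$ such that the following hold. The constant $K$ is independent of $j$ and of the line $L$.
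\begin{enumerate}
\item $|\phi_{L}(y^{(l)})-\phi_{L}(y^{(l')})|\leq K/\mu_{j}$ whenever $k_{j}\leq l,l'\leq k_{j+1}$.
\item $M(u)\leq K\mu_{j}$ and $\|u_{1}+u_{2}+u_{3}\|\leq K$.
\item $\sum_{i}\dist(u_{i},L)\leq K(1+\mu_{j}\phi_{L}(y^{(k)}))$.
\item $\sum_{i}\langle u_{i},x_{i}^{(k)}-x^{(k)}\rangle\geq c/8$.
\item $\inf_{L}\phi_{L}(y^{(k)})\leq Kj/M(y^{(k)})$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:three}]
By parts (2) and (4) of the lemma, $1/\mu_{j}\leq K\eta_{j}$. So the tails $S_{j}=\sum_{l\geq j}1/\mu_{l}$ are finite and decrease to zero. By part (1), $\phi_{L}(y^{(k)})$ has a limit $\phi_{L}^{\infty}$, and
\begin{equation}
|\phi_{L}(y^{(k(j))})-\phi_{L}^{\infty}|\leq KS_{j}\qquad\mbox{for all lines }L.\label{eq:tail}
\end{equation}

Suppose first that $\inf_{L}\phi_{L}^{\infty}>0$. Then part (5) gives $M(y^{(k(j))})\leq Kj$ for large $j$. By \eqref{eq:Gcycle}, $c\leq Kj\eta_{j}$, contradicting \eqref{eq:eta}.

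Therefore $\inf_{L}\phi_{L}^{\infty}=0$. The inequalities \eqref{eq:metric} pass to the limit. They show that a minimizing sequence of lines is Cauchy, and that its limit $L$ has $\phi_{L}^{\infty}=0$. Let $a$ be a unit vector in $L$, and put $R_{j}=\mu_{j}S_{j}\geq1$. Fix a large $j$, and let $k$ and $u$ be as in the lemma. Part (3) and \eqref{eq:tail} give
\[
\sum_{i}\|u_{i}-\alpha_{i}a\|\leq KR_{j},\qquad\mbox{where }\alpha_{i}=\langle u_{i},a\rangle.
\]

We now modify the $\alpha_{i}$. If $\delta^{*}(\alpha_{i}a,C_{i})>0$, there is a $p\in C_{i}$ with $\alpha_{i}\langle a,p\rangle>0$. It can be chosen to depend only on $i$ and the sign of $\alpha_{i}$, so it comes from a list of at most six points that is independent of $j$. By \eqref{eq:standing},
\[
B\geq\langle u_{i},p\rangle\geq|\alpha_{i}|\,|\langle a,p\rangle|-KR_{j}\|p\|,
\]
so $|\alpha_{i}|\leq KR_{j}$. Replace every such $\alpha_{i}$ by zero. By part (2), the sum of the three numbers now has modulus at most $KR_{j}$. Shrink those that have the sign of this sum until the sum vanishes. We obtain numbers $\beta_{i}$ with
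\[
\sum_{i}\beta_{i}=0,\qquad\delta^{*}(\beta_{i}a,C_{i})=0,\qquad\sum_{i}\|u_{i}-\beta_{i}a\|\leq KR_{j}.
\]
The first two properties give $\sum_{i}\langle\beta_{i}a,x_{i}^{(k)}-x^{(k)}\rangle\leq0$. Hence part (4) yields
\[
\frac{c}{8}\leq\sum_{i}\langle u_{i}-\beta_{i}a,x_{i}^{(k)}-x^{(k)}\rangle\leq KR_{j}\eta_{j},
\]
that is, $K\eta_{j}\geq1/R_{j}=(S_{j}-S_{j+1})/S_{j}$. For every large $j_{0}$ we then have
\[
K\sum_{j\geq j_{0}}\eta_{j}\geq\frac{1}{S_{j_{0}}}\sum_{j\geq j_{0}}(S_{j}-S_{j+1})=1,
\]
which again contradicts \eqref{eq:eta}.
\end{proof}

\section{\label{sec:any}Convergence for any number of sets}

In this section, a \emph{descent run} is a sequence of cycles (lines 2--6 of Algorithm \ref{alg:main}) between which $y$ may be changed in any way that does not increase $h$. This covers both versions of the SHQP strategy, with no bound on the number of steps per cycle.

\subsection{Locally nonconical sets}

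Following Akemann, Shell and Weaver \cite{ASW01}, we call a closed convex set $D\subset\R^{n}$ \emph{locally nonconical} if, whenever $x,z\in D$ and $D\ni x_{k}\to x$, we have $x_{k}+\frac{1}{2}(z-x)\in D$ for large $k$. The requirement is automatic when $x=z$, and when the midpoint $p=\frac{1}{2}(x+z)$ is in the relative interior of $D$. Thus strictly convex sets have the property, and it passes to finite intersections. We verify it in two more cases.
\begin{enumerate}
\item \emph{Sets in the plane.} If $x\neq z$ and $p$ is not in the relative interior, then $D$ is two-dimensional and $[x,z]$ lies in its boundary. Near $p$, the set $D$ coincides with its supporting halfplane along $[x,z]$. The points $x_{k}+\frac{1}{2}(z-x)$ lie in this halfplane and tend to $p$.
\item \emph{Sets $\{g\leq0\}$ with $g:\R^{n}\to\R$ convex and real analytic.} If $g(p)<0$, there is nothing to prove. Otherwise $g$ vanishes on $[x,z]$, and by analyticity on $x+\R(z-x)$. A finite convex function that is constant along one affine line is constant along all parallel ones, so $g(x_{k}+\frac{1}{2}(z-x))=g(x_{k})\leq0$.
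\end{enumerate}

\begin{thm}
\label{thm:lnc}(Convergence for locally nonconical sets) Let $X=\R^{n}$. Suppose that some point of $C$ lies in the relative interior of each $C_{i}$ that is not locally nonconical. Then $x^{(k)}\to P_{C}(d)$ in every descent run. In particular, this holds if $n\leq2$, or if each set is defined by finitely many convex analytic inequalities.
\end{thm}

\begin{proof}
By \eqref{eq:known} and Lemma \ref{lem:basic}(1), the sequence $x^{(k)}$ is bounded and $x_{i}^{(k)}-x^{(k)}\to0$. Let $x^{(k)}\to\hat{x}$ along a subsequence, so that $\hat{x}\in C$. Let $z$ be any point as in the hypothesis. Along the subsequence, $x_{i}^{(k)}+\frac{1}{2}(z-\hat{x})$ eventually lies in $C_{i}$, and then $\langle y_{i}^{(k)},z-\hat{x}\rangle\leq0$. Summing over $i$ and passing to the limit gives $\langle d-\hat{x},z-\hat{x}\rangle\leq0$. The admissible points $z$ are dense in $C$, since they include the open segments joining one of them to any point of $C$. Thus $\hat{x}=P_{C}(d)$.
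\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The positive statements follow from Proposition \ref{prop:two} and Theorems \ref{thm:three} and \ref{thm:lnc}. For the negative ones, place the examples of Theorem \ref{thm:four} and Proposition \ref{prop:poly} in a three-dimensional subspace of $X$, and let any further sets be $X$.
\end{proof}

\subsection{A safeguard by rescaling}

Lemma \ref{lem:persist} suggests closing the gap $G$ from time to time. An SHQP step with $J=\{1,\dots,m\}$ does so, but it may be expensive. A cheaper way is to minimize $h(ty)$ over the scalar $t\geq0$. With $s=\sum_{i}y_{i}$, this replaces $y$ by $ty$, where
\begin{equation}
t=\frac{1}{\|s\|^{2}}\Big(\langle d,s\rangle-\sum_{i=1}^{m}\delta^{*}(y_{i},C_{i})\Big)_{+},\label{eq:rescale}
\end{equation}
and $t=0$ if $s=0$. (In the latter case the sum of the support values is nonnegative, because $C\neq\emptyset$.) Since $G(ty)=t\frac{d}{dt}h(ty)$, we get $G(ty)=0$. In the halfspace version $\delta^{*}(y_{i},C_{i})=\langle y_{i},x_{i}^{(k)}\rangle$, so no further projection is needed.

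\begin{thm}
\label{thm:safe}(Convergence and rate with a safeguard) Consider a descent run for \eqref{eq:BAP} in any Hilbert space. If $n_{k}\geq1$ of the first $k$ cycles start from a vector $y$ with $G(y)\leq0$, then
\begin{equation}
\tfrac{1}{2}\|x^{(k)}-P_{C}(d)\|^{2}\leq v(y^{(k)})\leq\inf_{u\in X^{m}}\Big\{ v(u)+\frac{2mM(u)^{2}}{n_{k}}\Big\}.\label{eq:rate}
\end{equation}
Hence $x^{(k)}\to P_{C}(d)$ if $n_{k}\to\infty$. If $y^{*}$ minimizes $h$, then $v(y^{(k)})\leq2mM(y^{*})^{2}/n_{k}$.
\end{thm}

\begin{proof}
Fix $u$. We may assume $h(y^{(k)})>h(u)$. Consider one of the $n_{k}$ cycles, let $y$ be its starting vector, and let $a\geq a^{+}>0$ be the values of $h-h(u)$ before and after it. The cycle visits every set, so $\max_{i}\dist(x(y),C_{i})$ is at most the distance traveled by $x$ in it. By Lemma \ref{lem:basic}(1), this distance is at most $\sqrt{2m(a-a^{+})}$. Lemma \ref{lem:basic}(3) now gives $a^{2}\leq2mM(u)^{2}(a-a^{+})$. In particular $M(u)>0$, and
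\[
\frac{1}{a^{+}}-\frac{1}{a}\geq\frac{a-a^{+}}{a^{2}}\geq\frac{1}{2mM(u)^{2}}.
\]
No other part of the run increases $h$, so summing these inequalities proves \eqref{eq:rate}. The right side of \eqref{eq:rate} tends to $\inf v=0$ as $n_{k}\to\infty$.
\end{proof}

\begin{rem}
(Related arguments) After \eqref{eq:rescale}, the point $x$ is the projection of $d$ onto a superset of $C$. This is the mechanism behind outer approximation methods \cite{Hau68,Com00}, and the recurrence in the proof is of the kind used in \cite{BT13}. Unlike the bound in \cite[Theorem 4.2]{Pan16}, the bound \eqref{eq:rate} does not involve the size of the iterates. Rescaling has also been combined with coordinate descent for quadratic programs in \cite{Rus26}.
\end{rem}

\section{Conclusion}

With a bounded number of quadratic programs per cycle, the halfspace version of the SHQP strategy inherits the Boyle--Dykstra theorem exactly when there are at most three sets or at most two dimensions. Beyond these cases it can fail on quadratic cones, and the rescaling \eqref{eq:rescale} prevents the failure. Our proof for three sets uses the bound $T$ and gives no rate. We do not know whether the bound can be dropped there.

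\appendix

\section{\label{sec:appendix}Proof of Lemma \ref{lem:epoch}}

We keep the notation of Section \ref{sec:three}. Let $|a\wedge b|$ be the area of the parallelogram spanned by $a$ and $b$. By \eqref{eq:standing}, the three corrections form a triangle up to a bounded error. We measure its width by
\[
W(y)=\frac{|y_{1}\wedge y_{2}|+|y_{2}\wedge y_{3}|+|y_{3}\wedge y_{1}|}{M(y)},\qquad W(0)=0.
\]
This function is continuous, and $W\leq M$.

\begin{lem}
\label{lem:width}(Properties of the width) Let $0\neq y\in X^{3}$ satisfy $\|y_{1}+y_{2}+y_{3}\|\leq B$.
\begin{enumerate}
\item For each $i$ and each line $L$, we have $\big|\dist(y_{i},L)-\|y_{i}\|\phi_{L}(y)\big|\leq W$.
\item If $L_{0}$ is spanned by a longest $y_{i}$, then $\sum_{i}\dist(y_{i},L_{0})\leq3W$.
\item If $W\geq6B$, then $|y_{i}\wedge y_{i'}|\geq WM/6$ for all $i\neq i'$.
\end{enumerate}
\end{lem}

\begin{proof}
The triangle inequality for $\rho$ gives
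\[
\big|\,\|y_{i'}\|\dist(y_{i},L)-\|y_{i}\|\dist(y_{i'},L)\big|\leq|y_{i}\wedge y_{i'}|.
\]
Sum over $i'$ and divide by $M$ to get (1). If $y_{1}$ is longest, then $\|y_{1}\|\geq M/3$ and $\dist(y_{i},L_{0})=|y_{i}\wedge y_{1}|/\|y_{1}\|$, which gives (2). For (3), note that $|y_{1}\wedge\cdot|$ is a seminorm vanishing at $y_{1}$. So $|y_{1}\wedge y_{2}|$ and $|y_{1}\wedge y_{3}|$ differ by at most $|y_{1}\wedge(y_{1}+y_{2}+y_{3})|\leq BM$, and similarly for the other pairs. The largest of the three areas is at least $WM/3$, so each is at least $WM/3-BM\geq WM/6$.
\end{proof}

Join consecutive states by segments, and denote derivatives along this path by dots. The bound $\|y_{1}+y_{2}+y_{3}\|\leq B$ holds on the whole path.

\begin{lem}
\label{lem:motion}(Motion of a wide triangle) Almost everywhere on the part of the path where $W\geq6B$,
\[
|\dot{W}|\leq18\|\dot{x}\|,\qquad|\dot{M}|\leq M\|\dot{x}\|,\qquad|\dot{\phi}_{L}|\leq12\|\dot{x}\|/M.
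\]
\end{lem}

\begin{proof}
If only one correction moves, its speed is $\|\dot{x}\|$. Then $|\dot{M}|\leq\|\dot{x}\|$, and the quotient rule gives $|\dot{W}|\leq2\|\dot{x}\|$ and $|\dot{\phi}_{L}|\leq2\|\dot{x}\|/M$. This suffices, as $M\geq W\geq1$.

Otherwise we are in an SHQP step on two indices, say 1 and 2. The corrections are nonzero by Lemma \ref{lem:width}(3), and they move along rays. Hence $\dot{y}_{i}=\theta_{i}y_{i}$, with $\theta_{3}=0$ and $-\dot{x}=\theta_{1}y_{1}+\theta_{2}y_{2}$. It follows that $|\theta_{1}|\,|y_{1}\wedge y_{2}|=|\dot{x}\wedge y_{2}|\leq M\|\dot{x}\|$, and likewise for $\theta_{2}$. By Lemma \ref{lem:width}(3),
\[
\theta:=\max_{i}|\theta_{i}|\leq6\|\dot{x}\|/W\leq\|\dot{x}\|.
\]
Now $|\dot{M}|\leq\theta M$ and $|\dot{W}|\leq3\theta W$. Finally, Lemma \ref{lem:width}(1) gives
\[
|\dot{\phi}_{L}|=\frac{1}{M}\Big|\sum_{i}\theta_{i}\big(\dist(y_{i},L)-\|y_{i}\|\phi_{L}\big)\Big|\leq\frac{2\theta W}{M}.\qedhere
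\]
\end{proof}

A narrow triangle can change a great deal in one step. In that case we use the following approximate conservation law.

\begin{lem}
\label{lem:conserve}(Nearly conserved sums) Suppose $\psi:X\times\R\to\R$ satisfies $\psi(tY)=t\psi(Y)$ for all $t\in\R$, and
\[
|\psi(a,g)-\psi(a',g')|\leq2\|a-a'\|+|g-g'|.
\]
Fix $z\in X$, and put $Y_{i}=(y_{i},\delta^{*}(y_{i},C_{i}-z))$ and $\Psi(y)=\sum_{i}\psi(Y_{i})$. Consider a projection step, or an SHQP step of the halfspace version with $|J|\leq2$. If $x$ and $x^{+}$ are within distance 1 of $z$, then
\[
|\Psi(y^{+})-\Psi(y)|\leq3\|x^{+}-x\|+h(y)-h(y^{+}).
\]
\end{lem}

\begin{proof}
Give $X\times\R$ the norm $|(a,g)|=2\|a\|+|g|$, and put $Z_{i}=Y_{i}^{+}-Y_{i}$. We claim that $|\Psi(y^{+})-\Psi(y)|\leq|\sum_{i}Z_{i}|$. This is clear if only one correction changes. If $J=\{1,2\}$, say, then $Y_{i}$ and $Y_{i}^{+}$ lie on a common line through the origin, on which $\psi$ is linear. So
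\[
\Psi(y^{+})-\Psi(y)=\psi(Z_{1})+\psi(Z_{2})=\psi(Z_{1})-\psi(-Z_{2}),
\]
and the claim follows. It remains to note that
\[
\sum_{i}Y_{i}=\big(d-x,\ h(y)-\tfrac{1}{2}\|x-z\|^{2}+\tfrac{1}{2}\|z\|^{2}-\langle d,z\rangle\big),
\]
and that $\frac{1}{2}\|x-z\|^{2}$ changes by at most $\|x^{+}-x\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
In one epoch $x$ travels at most $2\epsilon\leq1/18$. By Lemma \ref{lem:motion}, $\max\{W,6B\}$ varies by at most 1 in it. Hence $W\leq Kj$ in the $j$th epoch, and (5) follows from Lemma \ref{lem:width}(2). For the other parts we distinguish two cases.

\emph{Case 1: $W\geq6B$ on the whole path of the epoch.} Take $u=y^{(k)}$ and $\mu_{j}=M(y^{(k)})$. By Lemma \ref{lem:motion}, $M\geq\mu_{j}/2$ throughout the epoch, and integrating the bound on $\dot{\phi}_{L}$ gives (1). Parts (2)--(4) follow from \eqref{eq:standing}, \eqref{eq:Gcycle} and the definition of $\phi_{L}$.

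\emph{Case 2: $W<6B$ somewhere in the epoch.} Then $W\leq7B$ throughout. Write $\hat{y}=y^{(k)}$. The order of the sets plays no role from here on, so assume that $\hat{y}_{1}$ is longest. Put
\[
L_{0}=\R\hat{y}_{1},\qquad z=x_{1}^{(k)},\qquad g_{i}=\delta^{*}(\hat{y}_{i},C_{i}-z)=\langle\hat{y}_{i},x_{i}^{(k)}-z\rangle.
\]
Then $g_{1}=0$, and for large $j$,
\[
g_{2}+g_{3}=G(\hat{y})+\Big\langle\sum_{i}\hat{y}_{i},x^{(k)}-z\Big\rangle\geq c-B\eta_{j}\geq\tfrac{3}{4}c.
\]
So $I=\{i:g_{i}\geq c/4\}$ is a nonempty subset of $\{2,3\}$. Define $\mu_{j}$ by
\begin{equation}
\frac{1}{\mu_{j}}=\max_{i\in I}\frac{g_{i}+\dist(\hat{y}_{i},L_{0})}{\|\hat{y}_{i}\|}.\label{eq:mu}
\end{equation}
For $i\in I$ we have $\dist(\hat{y}_{i},L_{0})\leq21B\leq Kg_{i}$ and $g_{i}\leq\eta_{j}\|\hat{y}_{i}\|$. Thus $1/\mu_{j}\leq K\eta_{j}\leq1$ for large $j$.

To prove (1), let
\[
\Lambda(a)=\big(\|a\|/\mu_{j}-\dist(a,L_{0})\big)_{+},
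\]
and let $\psi(a,g)$ be the point of $[-\Lambda(a),\Lambda(a)]$ nearest to $g$. The function $\Lambda$ is even, positively homogeneous and 2-Lipschitz, so $\psi$ satisfies the hypotheses of Lemma \ref{lem:conserve}. By \eqref{eq:mu}, $\psi(\hat{y}_{i},g_{i})=g_{i}$ for $i\in I$, and the same holds for $i=1$. At most one index remains, and for it $\psi(\hat{y}_{i},g_{i})\geq\min\{g_{i},0\}\geq g_{i}-c/4$. Hence $\Psi(\hat{y})\geq c/2$.

The point $x$ stays within $2\epsilon$ of $z$ during the epoch. By Lemma \ref{lem:conserve}, every state $y$ of the epoch has $\Psi(y)\geq c/2-6\epsilon\geq c/4$. It therefore has an index $i$ with $\Lambda(y_{i})\geq c/12$, which implies
\[
\|y_{i}\|\geq c\mu_{j}/12\qquad\mbox{and}\qquad\rho(\R y_{i},L_{0})\leq1/\mu_{j}.
\]
By Lemma \ref{lem:width}(1), $|\phi_{L}(y)-\rho(\R y_{i},L)|\leq7B/\|y_{i}\|$. So $|\phi_{L}(y)-\rho(L_{0},L)|\leq K/\mu_{j}$ at every state of the epoch, and (1) follows.

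We now construct $u$. Assume that the maximum in \eqref{eq:mu} is attained at $i=2$, and put $\alpha_{i}=\langle\hat{y}_{i},\hat{y}_{1}\rangle/\|\hat{y}_{1}\|$. We have $|\alpha_{i}|\leq\alpha_{1}$ and $\alpha_{1}+\alpha_{2}+\alpha_{3}\leq B$, so $\alpha_{2}\leq B$. Let
\[
s=\frac{(-\alpha_{2})_{+}}{\alpha_{1}}\in[0,1]\qquad\mbox{and}\qquad u=\frac{c}{4g_{2}}\,(s\hat{y}_{1},\hat{y}_{2},0),
\]
where $c/(4g_{2})\leq1$. The component of $s\hat{y}_{1}+\hat{y}_{2}$ along $L_{0}$ has length $(\alpha_{2})_{+}\leq B$, and the orthogonal component has length at most $21B$. So $\|\sum_{i}u_{i}\|\leq22B$. Since $s\|\hat{y}_{1}\|\leq\|\hat{y}_{2}\|$, formula \eqref{eq:mu} gives
\[
M(u)\leq\frac{c}{2g_{2}}\|\hat{y}_{2}\|\leq\frac{c\,(g_{2}+21B)}{2g_{2}}\,\mu_{j}\leq K\mu_{j}.
\]
This proves (2). By Lemma \ref{lem:width}(1), $\dist(u_{i},L)\leq\|u_{i}\|\phi_{L}(\hat{y})+7B$, which gives (3). Finally,
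\[
\sum_{i}\langle u_{i},x_{i}^{(k)}-x^{(k)}\rangle=\frac{c}{4}+\Big\langle\sum_{i}u_{i},z-x^{(k)}\Big\rangle\geq\frac{c}{4}-22B\eta_{j},
\]
and (4) holds for large $j$.
\end{proof}

\end{document}
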